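\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sg}{\mathsf{S}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\begin{document}

\title{The exact first variation and a global maximum principle for distributed control of monotone forward-backward stochastic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider coupled forward-backward systems of quasilinear stochastic parabolic equations. A distributed control, with values in an arbitrary set, acts on the fluxes, the drifts and the diffusion. The system is Lipschitz and strongly monotone, and the data are $C^1$, with Lipschitz derivatives in the gradient and in $z$. The fluxes and the diffusion do not depend on $z$, the diffusion is affine in the gradient, and the running cost is Lipschitz in $z$.

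We determine the best first-order rate of change of the cost over all adapted, finitely valued variations on finely dispersed sets of small density, localized where the state, control and adjoint are bounded. The rate is the value of a forward-backward cell problem, and it involves only the first-order adjoint. Its nonnegativity is necessary for optimality, and is necessary and sufficient for stationarity under these variations. For $C^2$ data with triangular principal part, it implies an inequality of Peng--Hu type in which two algebraic matrix equations replace the additional adjoint equations.
\end{abstract}

\section{Introduction}

Let $D\subset\R^N$ be bounded and open, and let $W$ be a $d$-dimensional Brownian motion. We are interested in the controlled system
\begin{equation}\label{sys}
\left\{
\begin{array}{l}
dx=[\dv a(X,\nabla X,v)+b(X,\nabla X,z,v)]\,dt+\sigma(X,\nabla X,v)\,dW,\\
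dy=-[\dv c(X,\nabla X,v)+f(X,\nabla X,z,v)]\,dt+z\,dW,\\
x_0\in L^2(D)\text{ given},\qquad y_T=\varphi(x_T),\qquad X=0\text{ on }\partial D,
\end{array}\right.
\end{equation}
where $X=(x,y)\in\R^n\times\R^m$. The coefficients may also depend measurably on time $t$, position $\xi$ and $\omega$. The control $v(t,\xi,\omega)$ takes its values in a nonempty set $U$ of a Euclidean space. Its cost is
\[
J(v)=\E\int_D\Big[g(x_T)+h(y_0)+\int_0^T l(X,\nabla X,z,v)\,dt\Big]d\xi ,
\]
and $u$ is optimal if it minimizes $J$.

For finite-dimensional systems, Bahlali \cite{B} proposed to obtain a global maximum principle from a first-order expansion alone. One mixes a proportion $\theta$ of another control into $u$, differentiates at $\theta=0$, and returns to strict controls by chattering. The last step fails, because stable convergence does not give the almost everywhere convergence asserted in \cite[Lemma 14]{B}; see also \cite{BMM}. For example, let $dx=v\,dW$, $U=\{-1,1\}$ and $J=\E(1+x_T^2)^{1/2}$. Every control is optimal by L\'evy's theorem. For $u=1$ the Hamiltonian is $Pv$ with $P>0$, so $u$ does not minimize it, contrary to \cite[Theorem 19]{B}.

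The known general principles follow Peng \cite{P} and use a second-order adjoint. They are due to Hu \cite{H} and Hu, Ji and Xue \cite{HJX} for forward-backward equations, and to \cite{DM,FHT,LZ,SW} for semilinear forward equations in infinite dimension. For deterministic equations with a control in the leading term, Lou and Yong \cite{LY} and Lou \cite{L} use homogenized spikes. All these works test optimality against particular variations. They do not say whether other variations of the same size could do better.

In \eqref{sys} a mixture can be realized by a strict control: change $u$ on a proportion at most $\theta$ of every small cube of $D$. The effect depends on the geometry of the mixture and on how that geometry reacts to the noise. We treat all these \emph{dilute} variations at once, with no periodicity. Our hypotheses are the structural conditions listed in the abstract, stated in full as (H1)--(H3) below. No regularity of $u$, of the state or of the adjoint is assumed. The variations take values in a finite set $V\subset U$, and act where $u$, the state and the adjoint are bounded.

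The main result, Theorem \ref{main}, gives a field $\m_V$ such that
\[
J(v)-J(u)\ \ge\ \E\iint_{\{v\ne u\}}\m_V\,d\xi\,dt-o(\theta)
\]
uniformly over sufficiently fine dilute variations, and shows that no larger field has this property. The number $\m_V(t,\xi,\omega)$ is the value of a control problem with frozen coefficients on $\R\times\R^N$. It has three consequences.

First, an optimal control satisfies $\m_V\ge0$ (Theorem \ref{nec}). This is a stochastic, parabolic relative of Morrey's quasiconvexity \cite{Mo}. Second, if the data are $C^2$ in $(\nabla X,z)$ and $a,\sigma$ do not depend on $\nabla y$, this condition yields an explicit inequality of the form found in \cite{H} (Theorem \ref{expl}). Third, the condition is equivalent to stationarity under dilute variations (Theorem \ref{suf}), so these variations yield no further first-order condition. The explicit inequality is strictly weaker (Remark \ref{ex}). Sufficiency here refers to first-order stationarity, not to global optimality. The results use the space variable and do not apply to finite-dimensional systems.

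The proof adapts three classical tools: Minty's parametrization of monotone maps \cite{Mi}, the higher integrability argument of Meyers \cite{Me}, and the localized energy method of Murat and Tartar \cite{T}. Expansions for arbitrary inclusions of small volume were obtained for linear elliptic equations in \cite{CV}. The main new estimate is Lemma \ref{split}. It shows that, although the response to an adapted dilute variation has size $\sqrt\theta$, its macroscopic part has size $\theta$. This is why one adjoint suffices.

Section 2 contains the assumptions and the cell model. Section 3 computes the first variation, and Section 4 deduces the optimality conditions.

We write $\nu=dt\,d\xi\,d\mathcal P$. Unless otherwise indicated, $\int$, $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and $\|\cdot\|_s$ are the integral, the scalar product and the $L^2$ and $L^s$ norms for $\nu$. The constant $C$ may change from line to line.

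\section{Formulation of the problem}

Let $(\mathcal F_t)_{t\ge0}$ be the augmented filtration of $W$ on $(\Omega,\mathcal F,\mathcal P)$. Points of $Q=(0,T)\times D\times\Omega$ are denoted by $o$. A field is predictable if it is measurable for the product of the predictable $\sigma$-field and the Borel $\sigma$-field in $\xi$.

\subsection{The strict control problem}

\begin{definition}
An admissible control is a predictable, square integrable field $v:Q\to U$.
\end{definition}

Put $\Theta=(X,\eta)$ and $\eta=(\zeta,z)$, where $\zeta$ stands for $\nabla X$. Put also
\[
A=(a,-c),\qquad B=(b,-f),\qquad \Sg=\mathrm{diag}(I_n,-I_m).
\]
The maps $A,B,\sigma,l$ are predictable in $o$. The maps $\varphi,g$ may depend on $\xi$ and on $\mathcal F_T$, and $h$ on $\xi$. We make the following assumptions.

\medskip\noindent
\textbf{(H1)} The data are differentiable in $\Theta$, and are continuous in $(\Theta,v)$ together with their derivatives. Let $\varrho=1+|\Theta|+|v|$. The maps $A,B,\sigma,\varphi$ are bounded by $C\varrho$ and have bounded derivatives. The maps $l,g,h$ are bounded by $C\varrho^2$, their derivatives by $C\varrho$, and $l_z$ is bounded.

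\medskip\noindent
\textbf{(H2)} $A_\zeta$, $B_\eta$ and $l_\eta$ are uniformly Lipschitz in $\eta$, and $\sigma$ is affine in $\zeta$.

\medskip\noindent
\textbf{(H3)} Let a hat denote the difference between two values of $\Theta$, at the same $(o,v)$. For some $\kappa\in(0,1)$,
\[
2\Sg\hat A:\hat\zeta-2\Sg\hat B\cdot\hat X-|\hat\sigma|^2+|\hat z|^2\ge\kappa|\hat\Theta|^2,
\qquad |\hat\varphi|^2\le(1-\kappa)|\hat x|^2 .
\]

\begin{remark}\label{dec}
Suppose, as in \cite{B}, that the forward equation does not involve $(y,z)$. Then (H3) can be replaced by the usual parabolicity conditions: $2\hat a:\hat\zeta^1-|\hat\sigma|^2\ge\kappa|\hat\zeta^1|^2$ when only $\zeta^1=\nabla x$ varies, and $\hat c:\hat\zeta^2\ge\kappa|\hat\zeta^2|^2$ when only $\zeta^2=\nabla y$ varies. Indeed, Young's inequality gives (H3) for the unknowns $(Ke^{-rt}x,e^{rt}y,e^{rt}z)$ if $r$, and then $K$, is large.
\end{remark}

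Solutions are variational: they are predictable, with $X\in L^2((0,T)\times\Omega;H^1_0)$ and $z\in L^2(Q)$. We use It\^o's formula in the form given in \cite{KR}.

\begin{lemma}\label{wp}
For every admissible $v$, system \eqref{sys} has a unique solution $\Theta^v$. This remains true if square integrable sources are added to the drifts (in $H^{-1}$), to $\sigma$ and to $\varphi$. Suppose that $\tilde\Theta$ solves \eqref{sys} with $A-R^A$, $B-R^B$, $\sigma-R^\sigma$ in place of $A,B,\sigma$, and let $Y=X^v-\tilde X$. Then
\begin{multline}\label{stab}
\|\Theta^v-\tilde\Theta\|^2+\E\int_D\big(|x^v_T-\tilde x_T|^2+|y^v_0-\tilde y_0|^2\big)d\xi\\
\le C\big(\|R^\sigma\|^2+|\langle R^A,\Sg\nabla Y\rangle|+|\langle R^B,\Sg Y\rangle|\big).
\end{multline}
\end{lemma}

\begin{proof}
It\^o's formula for $\int_DY\cdot\Sg Y\,d\xi$ and (H3) give \eqref{stab}. A source in $\varphi$ adds its squared norm to the right side. Uniqueness follows.

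For existence we use the continuation method of \cite{HP}. The coefficients $a=\nabla x$, $c=\nabla y$, $b=-x$, $f=-y$, $\sigma=0$, $\varphi=0$ give two separate heat equations, which are solvable for all sources. The segment joining these coefficients to ours satisfies (H3) uniformly. By the a priori estimate and the contraction principle, solvability for all sources propagates along the segment in steps of fixed length.
\end{proof}

From now on, $u$ is a fixed admissible control and $\Theta=(X,\eta^u)$ is its state. The Hamiltonian is
\[
H=l+p\cdot b+P:\sigma+k\cdot f-\nabla p:a-\nabla k:c .
\]
The adjoint equations, with Dirichlet conditions and coefficients evaluated at $(\Theta,u)$, are
\begin{equation}\label{adj}
\left\{
\begin{array}{ll}
dk=(H_y-\dv H_{\nabla y})\,dt+H_z\,dW,& k_0=h_y(y_0),\\
dp=-(H_x-\dv H_{\nabla x})\,dt+P\,dW,& p_T=g_x(x_T)+\varphi_x(x_T)^{\top}k_T .
\end{array}\right.
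\end{equation}

We solve them by transposition. Linearize \eqref{sys} at $(\Theta,u)$, with zero initial value for $x$; this preserves (H3). Add $R^1dt+R'dW$ to the first equation, $-R^2dt$ to the second, and $R^T$ to the terminal condition. By Lemma \ref{wp}, the linearized cost is a continuous linear functional of these sources. It is therefore equal to
\[
\langle p,R^1\rangle+\langle P,R'\rangle+\langle k,R^2\rangle+\E\int_Dk_T\cdot R^T d\xi
\]
for unique predictable $p,k\in L^2((0,T)\times\Omega;H_0^1)$, $P\in L^2(Q)$, and a square integrable $\mathcal F_T$-measurable $k_T$. By It\^o's formula, this identity is the weak form of \eqref{adj}. We omit the adjoint variables from the arguments of $H$.

The difference $\Theta^v-\Theta$ solves the linearized system, with the remainders of the linearization as sources. Hence
\begin{multline}\label{id}
J(v)-J(u)=\int\big[H(\Theta^v,v)-H(\Theta,u)-H_\Theta(\Theta,u)(\Theta^v-\Theta)\big]\\
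+\E\int_D(r_g+r_h+k_T\cdot r_\varphi)\,d\xi ,
\end{multline}
where $r_g=g(x^v_T)-g(x_T)-g_x(x_T)(x_T^v-x_T)$, and $r_h,r_\varphi$ are defined likewise.

\subsection{Dilute variations}

Fix a finite set $V=\{v_1,\dots,v_I\}\subset U$ and $M>0$. Let
\[
G_M=\{o\in Q:\ |\Theta|+|u|+|p|+|\nabla p|+|P|+|k|+|\nabla k|\le M\}.
\]
These sets exhaust $Q$ up to a null set. Constants may now depend on $V$ and $M$.

\begin{definition}\label{dil}
A predictable set is $(\theta,\delta)$-dilute if, for each $(t,\omega)$, it fills at most a proportion $\theta$ of every cube of the grid $\delta\mathbb Z^N$. We denote by $\mathcal U(\theta,\delta)$ the set of admissible $v$ such that $\{v\neq u\}$ is a $(\theta,\delta)$-dilute subset of $G_M$ on which $v\in V$. The control $u$ is stationary if, for all $V$ and $M$,
\[
\liminf_{\theta\to0}\ \liminf_{\delta\to0}\ \inf_{v\in\mathcal U(\theta,\delta)}\frac{J(v)-J(u)}{\theta}\ge0 .
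\]
\end{definition}

An optimal control is clearly stationary. We always take $\theta,\delta<1$. Then $\nu(v\ne u)\le C\theta$ for $v\in\mathcal U(\theta,\delta)$.

\subsection{The cell model}

At a point $o$, put $v_0=u(o)$. For $0\le i\le I$ define
\begin{align*}
\alpha_i(\zeta)&=A(X,\nabla X+\zeta,v_i)-A(X,\nabla X,u),\\
\gamma_i(\zeta)&=\sigma(X,\nabla X+\zeta,v_i)-\sigma(X,\nabla X,u),\\
E_i(\eta)&=H(X,\eta^u+\eta,v_i)-H(\Theta,u)-H_\eta(\Theta,u)\eta .
\end{align*}
We call $\lambda(o)=(\alpha_i,\gamma_i,E_i)_i$ the datum frozen at $o$. Let $\rho(\eta)=\min(|\eta|,|\eta|^2)$. The maps $\alpha_i,\gamma_i$ are uniformly Lipschitz, $\gamma_i$ is affine and $\gamma_0$ is linear. On $G_M$ we have
\begin{gather}
2\Sg\hat\alpha_i:\hat\zeta-|\hat\gamma_i|^2\ge\kappa|\hat\zeta|^2,\qquad
|\alpha_i(\zeta)-\alpha_0'(0)\zeta|\le C(\one_{i\ne0}+\rho(\zeta)),\label{mono}\\
|\gamma_i(0)|+|E_i(0)|\le C\one_{i\ne0},\quad |\nabla E_i(\eta)|\le C(\one_{i\ne0}+|\eta|),\quad|\partial_zE_i|\le C.\label{Eb}
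\end{gather}
In particular, $\lambda(G_M)$ is totally bounded for locally uniform convergence.

Extend $W$ independently to negative times, and let $\mathcal G_t$ be generated by its increments before $t$. Solutions of \eqref{sys} are unaffected, and \eqref{stab} holds in this larger filtration. Consider square integrable $\mathcal G$-predictable fields $\Phi=(\zeta,Z,F,\Gamma)$ on $\R\times\R^N\times\Omega$ such that
\begin{equation}\label{lin}
\zeta=\nabla\chi,\qquad d\chi=\dv F\,dt+(\Gamma,Z)\,dW
\end{equation}
for a square integrable $\chi=(\chi^1,\chi^2)$ with values in $\R^n\times\R^m$. We call $\Phi$ \emph{local} if, for some $L$, both $\chi$ and $\Phi$ vanish outside $(-L,L)^{N+1}$ and depend only on increments of $W$ after time $-L$. Let $\mathcal X$ be the $L^2$ closure of the local fields. We write $\eta=(\zeta,Z)$.

\begin{definition}
A cell control is an $\mathcal F$-predictable field $w$ with values in $\{0,\dots,I\}$ that vanishes outside a bounded subset of $(0,\infty)\times\R^N$. Put $\one_w=\one_{\{w\ne0\}}$ and $|w|=\int\one_w$. The state of $w$ for a datum $\lambda$ is the field $\Phi\in\mathcal X$ such that
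\begin{equation}\label{cell}
F=\alpha_w(\zeta),\qquad \Gamma=\gamma_w(\zeta).
\end{equation}
The excess of $w$ and the rate at $o$ are
\[
\mathcal E(\lambda,w)=\int E_w(\eta),\qquad
\m_V(o)=\inf_{|w|>0}\frac{\mathcal E(\lambda(o),w)}{|w|}.
\]
\end{definition}

Thus the cell equation is
\[
d\chi=\dv\alpha_w(\nabla\chi)\,dt+(\gamma_w(\nabla\chi),Z)\,dW,
\]
with $\chi^1$ running forward and $\chi^2$ backward. The datum $\lambda$ is a constant parameter in it. Lemma \ref{cellwp} shows that the definition makes sense.

\section{The first variation of the cost}

\subsection{Preliminary results}

It\^o's formula for $\int\chi\cdot\Sg\chi\,d\xi$, followed by passage to the closure, gives
\begin{equation}\label{iso}
\int\big(2\Sg F:\zeta-|\Gamma|^2+|Z|^2\big)=0,\qquad\Phi\in\mathcal X .
\end{equation}
With $\Phi^-=(\Sg F-\zeta,\sqrt2\,\Gamma)$ and $\Phi^+=\Sg F+\zeta$, this reads
\[
\|\Phi^+\|^2+2\|Z\|^2=\|\Phi^-\|^2 .
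\]
Call a solution of \eqref{lin} \emph{elementary} if its spatial spectrum lies in a fixed compact subset of $\R^N\setminus\{0\}$ and it depends only on increments of $W$ after some finite time.

\begin{lemma}\label{space}
Elementary fields belong to $\mathcal X$. The map $\Phi\mapsto\Phi^-$ is an isomorphism of $\mathcal X$ onto the space of predictable $L^2$ fields. The operator $\mathcal T:\Phi^-\mapsto\Phi^+$ satisfies $\|\mathcal T\|_{L^2\to L^2}\le1$ and $\limsup_{s\downarrow2}\|\mathcal T\|_{L^s\to L^s}\le1$.
\end{lemma}

\begin{proof}
Let $\Phi$ be elementary and put $\Xi=\nabla\Delta^{-1}\chi$. We have $F=\nabla\Delta^{-1}\dv F+\dv\Psi$, where $\Psi_{ij}=\Delta^{-1}(\partial_jF_i-\partial_iF_j)$ is antisymmetric. For a smooth compactly supported $\phi(t,\xi)$, the field $\dv(\phi\Xi)$ solves \eqref{lin} with flux
\[
\phi\nabla\Delta^{-1}\dv F+\partial_t\phi\,\Xi+\dv(\phi\Psi)
\]
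and noise coefficient $\dv(\phi\nabla\Delta^{-1}(\Gamma,Z))$. Take $\phi=1$ near the origin and dilate it. The resulting local fields converge to $\Phi$.

By \eqref{iso}, $\|\Phi^-\|$ is an equivalent norm on $\mathcal X$, so it remains to show that the range is dense. Let $R=(R^1,R^2)$ and $R'$ be finite sums of terms $\one_{(t_1,t_2]}(t)\beta(\omega)\psi(\xi)$. Here $\beta$ is a bounded function of finitely many increments before $t_1$, and the Fourier transform of $\psi$ is in $C_c^\infty(\R^N\setminus\{0\})$. Such fields are dense among predictable fields in $L^2\cap L^4$. Set
\begin{equation}\label{heat}
\begin{split}
\chi^1_t&=\int_{-\infty}^te^{(t-t')\Delta}(\dv R^1dt'+R'dW),\\
\chi^2_t&=\E\Big[\int_t^\infty e^{(t'-t)\Delta}\dv R^2dt'\,\Big|\,\mathcal G_t\Big].
\end{split}
\end{equation}
Martingale representation gives $Z$. With $F=\Sg(\nabla\chi+R)$ and $\Gamma=R'$, we obtain an elementary field such that $\Phi^-=(R,\sqrt2R')$ and $\Phi^+=2\nabla\chi+R$.

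Finally, $\|\nabla\chi\|_4\le C(\|R\|_4+\|R'\|_4)$. For the terms in $R$, this follows from the parabolic Calder\'on--Zygmund inequality and Jensen's inequality. For the term in $R'$, it is Krylov's estimate \cite{K}:
\[
\Big\|\nabla\int_{-\infty}^te^{(t-t')\Delta}R'\,dW\Big\|_s\le C_s\|R'\|_s,\qquad 2\le s<\infty .
\]
Thus $\mathcal T$ is bounded on $L^4$. Its $L^2$ norm is at most one by \eqref{iso}, and Riesz--Thorin interpolation completes the proof.
\end{proof}

\begin{lemma}\label{cellwp}
There is $s>2$ such that, for every $\lambda\in\lambda(G_M)$ and every cell control $w$, equation \eqref{cell} has a unique solution, and
\begin{equation}\label{mey}
\|\Phi\|^2+\|(\zeta,F,\Gamma)\|_s^s\le C|w| .
\end{equation}
If $\Phi'\in\mathcal X$ has defect $\mathsf d=\|F'-\alpha_w(\zeta')\|+\|\Gamma'-\gamma_w(\zeta')\|$, then
\begin{equation}\label{def}
\|\Phi-\Phi'\|\le C\mathsf d,\qquad
\Big|\mathcal E(\lambda,w)-\int E_w(\eta')\Big|\le C\mathsf d\,(|w|^{1/2}+\mathsf d).
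\end{equation}
\end{lemma}

\begin{proof}
The map $\zeta\mapsto\Sg\alpha_i(\zeta)+\zeta$ is Lipschitz and strongly monotone, hence bijective. Define $\mathcal N_i$ by
\[
\mathcal N_i(\Sg\alpha_i(\zeta)+\zeta)=(\Sg\alpha_i(\zeta)-\zeta,\sqrt2\gamma_i(\zeta)).
\]
By \eqref{mono}, the $\mathcal N_i$ have a common Lipschitz constant less than one, and $|\mathcal N_i(0)|\le C\one_{i\ne0}$. Equation \eqref{cell} is equivalent to $\Phi^-=\mathcal N_w(\mathcal T\Phi^-)$. The right side is a contraction in $L^2$, and also in $L^s$ for $s$ close to $2$. This gives existence, uniqueness and \eqref{mey}.

The first inequality in \eqref{def} follows from \eqref{mono} and from \eqref{iso} applied to $\Phi-\Phi'$. The second then follows from \eqref{Eb}.
\end{proof}

We record two consequences.
\begin{itemize}
\item[(C1)] For fixed $w$, the excess is continuous in $\lambda$, by \eqref{def} and dominated convergence. Hence the rate is an upper semicontinuous function of $\lambda$. So $\m_V$ is predictable, and it is bounded on $G_M$ by \eqref{Eb} and \eqref{mey}.
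\item[(C2)] If $|w|$ stays bounded and $\nu(w\ne w')\to0$, then $\mathcal E(\lambda,w)-\mathcal E(\lambda,w')\to0$. This follows from \eqref{mey}, \eqref{def} and $|E_i(\eta)|\le C(1+|\zeta|^2+|Z|)$.
\end{itemize}

We next study sequences indexed by $\delta\to0$. The index is omitted, and $o(1)$ refers to this limit. Let $\pi_K$ be the spatial Fourier projection onto $[-K,K]^N$. These projections are uniformly bounded on $L^s$.

A bounded sequence $\psi$ of predictable $L^2$ fields is called \emph{tight} if it is equicontinuous in $L^2$ under translations in $\xi$. Equivalently,
\[
\lim_{K\to\infty}\limsup_{\delta\to0}\|\psi-\pi_K\psi\|=0 .
\]
It is called \emph{regular} if it is also equicontinuous under translations in $t$. Tightness is preserved by Lipschitz maps vanishing at zero, and by multiplication by uniformly bounded and uniformly Lipschitz fields.

Suppose that $\psi$ has an It\^o differential whose coefficients are bounded in $L^2(\R\times\Omega;H^{-2})$. Then $\pi_K\psi$ is regular for each $K$, since a time shift by $\tau\le1$ changes it by at most $C_K\sqrt\tau$.

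\begin{lemma}\label{split}
Fix $\theta$ and $\lambda\in\lambda(G_M)$. Consider a sequence of cell controls $w$ with $(\theta,\delta)$-dilute supports and $|w|\to\mu$, and let $\Phi$ be their states. Along a subsequence there are $K_\delta\to\infty$ such that $\Phi^\flat=\pi_{K_\delta}\Phi$ is tight and, with $\Phi^\sharp=\Phi-\Phi^\flat$, the following hold.

(i) If $\phi$ is predictable, $[0,1]$-valued and Lipschitz in $(t,\xi)$, uniformly in $\omega$ and $\delta$, then
\[
\int\phi|\eta^\sharp|^2\le C\int\phi\one_w+C\theta\mu+o(1).
\]

(ii) Let $\psi$ be regular. Let $\Lambda$ be a fixed matrix field with $|\Lambda|\le C$, which is constant or has bounded support. For every $\varepsilon>0$,
\[
\int|\psi|\big(\one_w+\rho(\eta^\sharp)\big)+|\langle\psi,\Lambda\eta^\sharp\rangle|\le\varepsilon\|\psi\|^2+C_\varepsilon\theta\mu+o(1).
\]

(iii) We have $\|\eta^\flat\|^2+\|\Gamma^\flat\|^2\le C\theta\mu+o(1)$. For regular $\psi$,
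\[
|\langle\psi,F\rangle|\le\varepsilon\|\psi\|^2+C_\varepsilon\theta\mu+o(1).
\]
The constants do not depend on $\theta,\lambda,\phi,\psi$.
\end{lemma}

\begin{proof}
Extract a subsequence along which $\|\pi_K\Phi\|^2$ converges for each integer $K$. Choose $K_\delta\to\infty$ so slowly that $\|\pi_{K_\delta}\Phi\|^2$ tends to the supremum of these limits. Then
\begin{equation}\label{gap}
\lim_{K\to\infty}\limsup_{\delta\to0}\|\Phi^\flat-\pi_K\Phi\|=0 .
\end{equation}
So $\Phi^\flat$ is tight, and $\zeta^\flat$ is regular by \eqref{lin}. Tight sequences are asymptotically orthogonal to $\Phi^\sharp$. The field $\chi^\sharp=\Delta^{-1}\dv\zeta^\sharp$ satisfies \eqref{lin} with $\Phi^\sharp$, and $\|\chi^\sharp\|\le\|\zeta\|/K_\delta\to0$.

A tight sequence differs by $o(1)$ from its averages over the cubes of the grid. Therefore
\begin{equation}\label{thin}
\|\one_w\psi\|^2\le\theta\|\psi\|^2+o(1)\qquad\text{for tight }\psi .
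\end{equation}
Let $r=\gamma_w(\zeta)-\gamma_0(\zeta)$. It is supported in $\{w\ne0\}$, and $\|r\|^2\le C|w|$. Since $\gamma_0$ is linear, $r^\flat=\pi_{K_\delta}r=\Gamma^\flat-\gamma_0(\zeta^\flat)$, which is tight. From $\|r^\flat\|^2=\langle r,\one_wr^\flat\rangle$ and \eqref{thin}, we get
\begin{equation}\label{rflat}
\|r^\flat\|^2+\|\one_w\zeta^\flat\|^2\le C\theta\mu+o(1).
\end{equation}

\emph{Proof of (i).} It\^o's formula gives, first for local $\Phi$ and then by closure,
\begin{multline}\label{loc}
\int\phi\big(2\Sg F^\sharp:\zeta^\sharp-|\Gamma^\sharp|^2+|Z^\sharp|^2\big)\\
=\int\big(\partial_t\phi\,\chi^\sharp\cdot\Sg\chi^\sharp-2\Sg F^\sharp:(\chi^\sharp\otimes\nabla\phi)\big)=o(1).
\end{multline}
Write
\begin{align*}
F^\sharp&=[\alpha_w(\zeta)-\alpha_w(\zeta^\flat)]+[\alpha_w(\zeta^\flat)-\alpha_0(\zeta^\flat)]+[\alpha_0(\zeta^\flat)-F^\flat],\\
\Gamma^\sharp&=[\gamma_w(\zeta)-\gamma_w(\zeta^\flat)]+[\gamma_w(\zeta^\flat)-\gamma_0(\zeta^\flat)]-r^\flat .
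\end{align*}
The last bracket of $F^\sharp$ is tight, so it contributes $o(1)$ to \eqref{loc}. The second bracket of each line is bounded by $C\one_w(1+|\zeta^\flat|)$. Apply \eqref{mono} to the first brackets. Young's inequality and \eqref{rflat} then give (i).

\emph{Proof of (ii).} By \eqref{thin}, $\int|\psi|\one_w\le\sqrt{\theta\mu}\,\|\psi\|+o(1)$. Let $\psi_1=\psi/\max(1,|\psi|)$. It is pointwise bounded and tight, so $\Lambda^\top\psi_1$ is tight and $\langle\psi_1,\Lambda\eta^\sharp\rangle\to0$. It remains to estimate
\[
\mathcal I=\int|\psi_1|\rho(\eta^\sharp)+\int(|\psi|-1)^+|\eta^\sharp| .
\]
Take a smooth probability kernel in $(t,\xi)$, of radius $\tau$, which uses only earlier times. Let $\phi(o)$ and $\beta(o)$ be the averages over $o'$, for this kernel, of $|\psi_1(o')|$ and of $|\psi(o)-\psi(o')|$. Then $\phi$ is admissible in (i), it is tight, and $\|\phi\|\le\|\psi\|$. Regularity gives $\lim_{\tau\to0}\limsup_\delta\|\beta\|=0$. Since
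\[
(|\psi(o)|-1)^+(1-|\psi_1(o')|)\le|\psi(o)-\psi(o')|,
\]
we have $(|\psi|-1)^+\le|\psi|\phi+\beta$. Also $|\psi_1|\le\phi+\beta$. With $\mathcal I'=\int\phi|\eta^\sharp|^2$, it follows that
\[
\mathcal I\le\mathcal I'+\|\psi\|\sqrt{\mathcal I'}+2\|\beta\|\,\|\eta^\sharp\| .
\]
By (i) and \eqref{thin}, $\mathcal I'\le C\sqrt{\theta\mu}\,\|\psi\|+C\theta\mu+o(1)$. Apply Young's inequality, let $\delta\to0$, and then let $\tau\to0$.

\emph{Proof of (iii).} By \eqref{loc} with $\phi=1$ and orthogonality, $\Phi^\flat$ satisfies \eqref{iso}. In this identity $F^\flat$ may be replaced by
\[
F=[\alpha_w(\zeta)-\alpha_w(\zeta^\sharp)]+\alpha_w(\zeta^\sharp).
\]
Moreover,
\[
\Gamma^\flat=[\gamma_w(\zeta)-\gamma_w(\zeta^\sharp)]+r^\flat+O(\one_w|\zeta^\flat|).
\]
Thus \eqref{mono} and \eqref{rflat} yield
\[
\|\eta^\flat\|^2\le C\theta\mu+C|\langle\Sg\zeta^\flat,\alpha_w(\zeta^\sharp)\rangle|+o(1).
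\]
By (ii) and the second inequality of \eqref{mono}, every regular $\psi$ satisfies
\[
|\langle\psi,\alpha_w(\zeta^\sharp)\rangle|\le\varepsilon\|\psi\|^2+C_\varepsilon\theta\mu+o(1).
\]
Taking $\psi=\Sg\zeta^\flat$ and $\varepsilon$ small gives the bound on $\eta^\flat$, and hence on $\Gamma^\flat$. The last assertion follows because $|F-\alpha_w(\zeta^\sharp)|\le C|\zeta^\flat|$.
\end{proof}

\subsection{Expansion of the cost}

A finite predictable partition $(G_j)$ of $G_M$ is called $R$-fine if any two data frozen in the same $G_j$ differ by at most $1/R$ on the ball of radius $R$. Such partitions exist by total boundedness, and their refinements are $R$-fine. Choose $\lambda_j=(\alpha^j,\gamma^j,E^j)\in\lambda(G_j)$.

For $v\in\mathcal U(\theta,\delta)$, let $w=i$ where $v=v_i\ne u$, and $w=0$ elsewhere. Then $w_j=w\one_{G_j}$ is a cell control.

\begin{lemma}\label{exp}
There are numbers $R(\theta)$ and $\epsilon(\theta)$, with $\epsilon(\theta)\to0$ as $\theta\to0$, such that every $R(\theta)$-fine partition satisfies
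\[
\limsup_{\delta\to0}\ \sup_{v\in\mathcal U(\theta,\delta)}\Big|J(v)-J(u)-\sum_j\mathcal E(\lambda_j,w_j)\Big|\le\theta\,\epsilon(\theta).
\]
\end{lemma}

\begin{proof}
Fix $\theta$ and a sequence of variations with $\delta\to0$. It suffices to prove the bound along a subsequence. We may assume that $|w_j|\to\mu_j$ and that Lemma \ref{split} applies to the state $\Phi_j$ of each $(\lambda_j,w_j)$. Note that $\sum\mu_j\le C\theta$. Below, $C$ depends neither on $\theta$ nor on the partition.

\emph{Step 1: freezing and cutting off.} Let $\eta^*=\sum\one_{G_j}\eta_j^\sharp$. By \eqref{mey}, $\|\eta^*\|^2+\|\zeta^*\|_s^s\le C\theta$. Hence $1+|\zeta^*|^2+|Z^*|$ is uniformly integrable on $Q$, whatever the partition. Treating $|\eta^*|\le R$ and $|\eta^*|>R$ separately, we can choose $R(\theta)$ so that
\begin{equation}\label{frz}
\sum_j\int_{G_j}\Big(|\alpha^o_w-\alpha_w^j|^2+|\gamma^o_w-\gamma^j_w|^2+|E^o_w-E_w^j|\Big)(\eta^*)\le\theta^2 .
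\end{equation}
The superscript $o$ indicates the datum at the point of integration.

Restrict each $\one_{G_j}$ to a large compact subset of $(0,T)\times D$, and convolve with a common smooth kernel that uses only earlier times. This gives predictable $\phi_j\ge0$ with bounded derivatives, compact support in $(0,T)\times D$, and $\sum\phi_j\le1$. They can be made arbitrarily close to $\one_{G_j}$ in measure.

Any product of $\phi_j-\one_{G_j}$ with a fixed $L^2$ field, or with a sequence bounded in $L^s$, is then uniformly small in $L^2$. We call the errors caused by such products \emph{cutoff errors}. Only finitely many occur below, and we fix the $\phi_j$ so that their total is at most $\theta^2$.

Set $\tilde\eta=\sum\phi_j\eta_j^\sharp$ and
\[
\tilde X=X+\sum\phi_j\chi_j^\sharp,\qquad \tilde z=z+\sum\phi_jZ_j^\sharp .
\]
Then $\|\tilde\eta\|^2\le C\theta$ and $\tilde\Theta=\Theta+(0,\tilde\eta)+o(1)$ in $L^2$. Also $\tilde X=X$ at times $0$ and $T$.

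\emph{Step 2: the error in the state is $O(\theta)$.} Estimate \eqref{stab} applies with
\begin{align*}
R^A&=A(\tilde\Theta,v)-A(\Theta,u)-\sum\phi_jF_j^\sharp,\\
R^\sigma&=\sigma(\tilde\Theta,v)-\sigma(\Theta,u)-\sum\phi_j\Gamma_j^\sharp,\\
R^B&=B(\tilde\Theta,v)-B(\Theta,u)+\sum(F_j^\sharp\nabla\phi_j-\partial_t\phi_j\,\chi_j^\sharp).
\end{align*}
Denote its left side by $\mathcal D$. The residuals are bounded in $L^2$ along the sequence, so $\mathcal D$ is bounded. By the equation for $Y=X^v-\tilde X$ and its $H^1_0$ bound, the sequences $\phi_jY$ and $Y\otimes\nabla\phi_j$, extended by zero, are regular. So is $\pi_K(\phi_j\nabla Y)$ for each $K$.

We have $F_j^\sharp=\alpha^j_{w_j}(\zeta_j^\sharp)-F_j^\flat+O(|\zeta_j^\flat|)$, and similarly for $\Gamma_j^\sharp$. Replacing $\phi_j$ by $\one_{G_j}$ in these terms causes only cutoff errors. By \eqref{frz} and Lemma \ref{split}(iii),
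\[
\Big\|R^A-\sum\phi_jF_j^\flat\Big\|^2+\|R^\sigma\|^2\le C\theta^2+o(1).
\]
Apply the last assertion of Lemma \ref{split}(iii) to $\psi=\pi_K(\phi_j\Sg\nabla Y)$, and let $K\to\infty$ using \eqref{gap}. This gives
\[
|\langle\phi_jF_j^\flat,\Sg\nabla Y\rangle|\le\varepsilon\|\phi_j\nabla Y\|^2+C_\varepsilon\theta\mu_j+o(1).
\]

The sum in $R^B$ contributes $o(1)$ to $\langle R^B,\Sg Y\rangle$, because $\chi_j^\sharp\to0$ and $Y\otimes\nabla\phi_j$ is tight. The function $\rho$ is comparable to the convex function $(1+|\eta|^2)^{1/2}-1$. Hence (H1) and (H2) give
\[
|B(X,\eta^u+\tilde\eta,v)-B(\Theta,u)-B_\eta(\Theta,u)\tilde\eta|\le C\sum_j\big(\one_{w_j}+\phi_j\rho(\eta_j^\sharp)\big).
\]
Here $\one_{w_j}\le\phi_j\one_{w_j}+|\phi_j-\one_{G_j}|$. Apply Lemma \ref{split}(ii) with $\psi=\phi_j\Sg Y$ and $\Lambda=B_\eta(\Theta,u)\one_Q$. Summing over $j$ and using $\sum\phi_j^2\le1$, we arrive at
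\[
\mathcal D\le C\varepsilon\mathcal D+C_\varepsilon\theta^2+o(1).
\]
Thus $\mathcal D\le C\theta^2$ for small $\delta$.

\emph{Step 3: the cost.} Put $r=\Theta^v-\Theta-(0,\tilde\eta)$, so that $\|r\|\le C\theta$. The first integral in \eqref{id} equals
\[
\int E_w^o(\tilde\eta)+\int_0^1\big\langle H_\Theta(\Theta+(0,\tilde\eta)+\tau r,v)-H_\Theta(\Theta,u),\,r\big\rangle\,d\tau .
\]
The difference of derivatives is bounded by $\bar K+C|\tilde\eta|+C|r|$ for a fixed $\bar K\in L^2(Q)$. It tends to zero in measure whenever $\|\tilde\eta\|+\|r\|+\nu(v\ne u)\to0$. By Vitali's theorem its $L^2$ norm tends to zero with $\theta$, uniformly over all fields obeying the bounds above. The same argument applies to $r_g$, $r_h$ and $k_T\cdot r_\varphi$. Therefore
\[
\Big|J(v)-J(u)-\int E^o_w(\tilde\eta)\Big|\le\theta\epsilon_1(\theta),\qquad\epsilon_1(\theta)\to0 .
\]

On all of $Q$ we have $|\partial_\zeta E^o_w|\le\bar K+C|\eta|$ and $|\partial_zE^o_w|\le\bar K$. Replacing $\tilde\eta$ by $\eta^*$ thus causes only cutoff errors. By \eqref{frz} we may then replace the integral by $\sum_j\int_{G_j}E^j_{w_j}(\eta_j^\sharp)$.

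Outside $G_j$, use $|E^j_0(\eta)|\le C\min(|\eta|^2,|\zeta|^2+|Z|)$ to get
\[
\int_{G_j^c}|E_0^j(\eta_j^\sharp)|\le C\int(1-\phi_j)|\eta_j^\sharp|^2+C\int_{G_j^c}\phi_j\big(|\zeta_j^\sharp|^2+|Z_j^\sharp|\big).
\]
By Lemma \ref{split}(i), this is at most $C\theta\mu_j+o(1)$ plus cutoff errors. Finally, \eqref{Eb} and Lemma \ref{split}(iii) give
\[
\Big|\int E^j_{w_j}(\eta_j^\sharp)-\mathcal E(\lambda_j,w_j)\Big|\le C|w_j|^{1/2}\|\eta_j^\flat\|\le C\sqrt\theta\,\mu_j+o(1).
\]
The lemma follows with $\epsilon(\theta)=\epsilon_1(\theta)+C\sqrt\theta$.
\end{proof}

\subsection{The exact rate}

\begin{theorem}\label{main}
(Exact first variation). Assume (H1)--(H3). Let $u$ be any admissible control, let $V\subset U$ be finite, and let $M>0$.

(i) For every $\varepsilon>0$, if $\theta$ is small enough and $\delta<\delta_0(\theta)$, then every $v\in\mathcal U(\theta,\delta)$ satisfies
\[
J(v)-J(u)\ge\int_{\{v\ne u\}}\m_V-\varepsilon\theta .
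\]

(ii) Let $r\in\R$, and suppose that $\m_V<r$ on a predictable set $G\subset G_M$ of positive measure. There is $c_0>0$ such that, if $\theta$ is small enough and $\delta<\delta_0(\theta)$, some $v\in\mathcal U(\theta,\delta)$ satisfies
\[
\{v\ne u\}\subset G,\qquad\nu(v\ne u)\ge c_0\theta,\qquad J(v)-J(u)\le r\,\nu(v\ne u).
\]
Consequently $\m_V$ is, up to null sets, the largest bounded predictable field on $G_M$ for which (i) holds.
\end{theorem}

\begin{proof}
(i) Refine an $R(\theta)$-fine partition so that $\m_V$ oscillates by at most $\theta$ on each piece. By the definition of the rate,
\[
\mathcal E(\lambda_j,w_j)\ge\int(\m_V-\theta)\one_{w_j}.
\]
Sum over $j$ and apply Lemma \ref{exp}.

(ii) By separability, there is $\lambda_*\in\lambda(G)$ such that every neighbourhood of $\lambda_*$ has a preimage of positive measure in $G$. Choose a cell control $w_*$ and $r'<r$ with $\mathcal E(\lambda_*,w_*)<r'|w_*|$.

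Fix a small $\varepsilon>0$, and approximate the state of $(\lambda_*,w_*)$ by a local field $\Phi'$. By dominated convergence we can arrange that, for all $\lambda$ in a neighbourhood of $\lambda_*$, the defect of $\Phi'$ for $(\lambda,w_*)$ and its excess satisfy
\begin{equation}\label{pat}
\mathsf d^2\le\varepsilon^2|w_*|,\qquad\int E_{w_*}(\eta')\le r'|w_*| .
\end{equation}
Replace $G$ by the preimage in $G$ of this neighbourhood. Let $L$ be as in the definition of a local field, and so large that $w_*$ also vanishes outside $(-L,L)^{N+1}$. None of these choices depends on $\theta$.

Put $\ell=\delta\theta^{1/N}/(2L)$. Tile $(0,\infty)\times\R^N$ by cells of duration $2L\ell^2$ over the cubes of $\delta\mathbb Z^N$. In a cell with centre $(t_0,\xi_0)$, place copies of $w_*$ and $\Phi'$. They are evaluated at $((t-t_0)/\ell^2,(\xi-\xi_0)/\ell)$ and driven by $(W_{t_0+\ell^2\cdot}-W_{t_0})/\ell$. Equation \eqref{lin} is preserved when $\chi$ is multiplied by $\ell$.

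The copies of $w_*$ form an $\mathcal F$-predictable field $\bar w$ with $(\theta,\delta)$-dilute support. Set $v=v_{\bar w}$ on $G$ and $v=u$ elsewhere.

We first assume that $u\notin V$ on $G$. Take an $R(\theta)$-fine partition in which $G$ is a union of pieces. Then $w_j=\bar w\one_{G_j}$ for $G_j\subset G$. For each $\omega$, let $G_j^\delta$ be the union of the cells whose predecessor in time is more than half filled by $G_j$. Continuity of translations in $L^1$ gives $\nu(G_j^\delta\triangle G_j)\to0$.

The selection of a cell is known at its starting time, so it is independent of the copies placed in that cell. Hence $w_j'=\bar w\one_{G_j^\delta}$ satisfies
\[
|w_j'|=c_1\theta\,\nu(G_j^\delta),\qquad c_1=|w_*|(2L)^{-N-1}.
\]
The selected copies of $\Phi'$ have disjoint supports, and their sum is local. By \eqref{pat} and independence, its squared defect for $(\lambda_j,w_j')$ is at most $2\varepsilon^2|w_j'|$, and its excess is at most $r'|w_j'|$. By \eqref{def},
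\[
\mathcal E(\lambda_j,w_j')\le(r'+C\varepsilon)|w_j'| .
\]
Now (C2) and Lemma \ref{exp} give $\nu(v\ne u)\to c_1\theta\nu(G)$ and
\[
\limsup_{\delta\to0}\,[J(v)-J(u)]\le(r'+C\varepsilon)c_1\theta\nu(G)+\theta\epsilon(\theta).
\]
This proves (ii) when $\varepsilon$ is chosen with $r'+C\varepsilon<r$.

It remains to specify how an index $i\ge1$ with $v_i=u(o)$ is counted. Such an index has the same coefficients as the index $0$ and does not change the control. We identify it with $0$: in the infimum defining $\m_V(o)$, cell controls do not use it. If $V=\{u(o)\}$, no variation is possible at $o$, and we remove $o$ from $G_M$. To apply this convention, split $G_M$ at the outset into the sets $\{u=v_i\}$ and $\{u\notin V\}$, and use $V\setminus\{v_i\}$ on $\{u=v_i\}$. The arguments for (C1), (i) and (ii) then apply unchanged, with partitions refining this splitting and with $G$ inside one of its sets.

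For the last assertion, suppose that a field satisfying (i) exceeds $\m_V$ on a set of positive measure. On a subset $G$ of positive measure, it exceeds some $r''$ while $\m_V<r<r''$. The variations given by (ii) contradict (i) when $\varepsilon<c_0(r''-r)$.
\end{proof}

\section{Optimality conditions for strict controls}

\subsection{Necessary optimality conditions}

\begin{theorem}\label{nec}
(Global maximum principle). Assume (H1)--(H3), and let $u$ be optimal, or merely stationary. Then, for almost every $o\in Q$,
\begin{equation}\label{MP}
\mathcal E(\lambda(o),w)\ge0\quad\text{for every finite }V\subset U\text{ and every cell control }w .
\end{equation}
\end{theorem}

\begin{proof}
Fix $V$. If $\m_V<0$ on a set of positive measure, then $\m_V<r<0$ on a non-null subset of some $G_M$. Theorem \ref{main}(ii) gives variations with $J(v)-J(u)\le rc_0\theta$, which contradicts stationarity.

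We obtain one null set for all finite lists taken from a countable dense subset of $U$. At a fixed $o$, the datum depends continuously on $v_1,\dots,v_I$. So does the excess, as in (C1), and \eqref{MP} follows.
\end{proof}

Suppose now that $a$ and $\sigma$ do not depend on $\nabla y$, and that $A,B,l$ are $C^2$ in $\eta$. For a unit vector $e\in\R^N$, define matrices at $(\Theta,u)$ by
\begin{gather*}
\mathsf A_e\mathsf x=(a_{\nabla x}[\mathsf x\otimes e])e,\qquad
\mathsf B^j_e\mathsf x=\sigma^j_{\nabla x}[\mathsf x\otimes e],\\
\mathsf C_e\mathsf y=(c_{\nabla y}[\mathsf y\otimes e])e,\qquad
\mathsf D_e\mathsf x=(c_{\nabla x}[\mathsf x\otimes e])e ,
\end{gather*}
where $\sigma^j$ is the $j$th column of $\sigma$. Let $\Sigma_e$ and $\Pi_e$ solve
\begin{gather}
\Sigma_e\mathsf A_e+\mathsf C_e\Sigma_e+\mathsf D_e=0,\label{syl}\\
\Pi_e\mathsf A_e+\mathsf A_e^\top\Pi_e-\sum_j(\mathsf B_e^j)^\top\Pi_e\mathsf B_e^j=\mathsf M_e^\top H_{\eta\eta}\mathsf M_e,\label{lya}
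\end{gather}
where $\mathsf M_e\mathsf x=\big((\mathsf x,\Sigma_e\mathsf x)\otimes e,\ (\Sigma_e\mathsf B_e^j\mathsf x)_j\big)$.

By (H3), $\mathsf C_e+\mathsf C_e^\top\ge\kappa$ and $\mathsf A_e+\mathsf A_e^\top-\sum(\mathsf B_e^j)^\top\mathsf B_e^j\ge\kappa$. Thus $\mathsf A_e$ and $-\mathsf C_e$ have disjoint spectra, and $d\mathsf x=-\mathsf A_e\mathsf x\,dt+\sum\mathsf B^j_e\mathsf x\,dW^j$ is exponentially stable in mean square. Hence \eqref{syl} and \eqref{lya} have unique solutions. They are continuous and even in $e$.

\begin{theorem}\label{expl}
(Explicit form). Assume (H1)--(H3). Suppose that $a,\sigma$ do not depend on $\nabla y$ and that $A,B,l$ are $C^2$ in $\eta$. If $u$ is stationary, then almost everywhere, for all $v\in U$ and all unit vectors $e$,
\begin{equation}\label{PH}
H(X,\nabla X,z+\Sigma_e\varsigma,v)-H(\Theta,u)-H_z(\Theta,u):\Sigma_e\varsigma+\tfrac12\tr(\varsigma^\top\Pi_e\varsigma)\ge0,
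\end{equation}
where $\varsigma=\sigma(X,\nabla X,v)-\sigma(X,\nabla X,u)$.
\end{theorem}

\begin{proof}
Fix a point where \eqref{MP} holds. Take $V=\{v\}$ and $w=\one_{(0,\tau]\times O}$, where $O$ is a box. Let $\psi$ be a real function, with compact spectrum away from $0$, at distance at most $\varepsilon$ from $\one_O$ in $L^2(\R^N)$. Let $\boldsymbol\Sigma$ be the Fourier multiplier with symbol $\Sigma_{q/|q|}$. Define $\chi=0$ for $t\le0$ and
\[
d\chi^1=\dv(a_{\nabla x}\nabla\chi^1)\,dt+(\sigma_{\nabla x}\nabla\chi^1+\one_{(0,\tau]}\varsigma\psi)\,dW,\qquad\chi^2=\boldsymbol\Sigma\chi^1 .
\]
By \eqref{syl}, this is an elementary field with $F=\alpha_0'(0)\nabla\chi$ and $Z=\boldsymbol\Sigma\Gamma$. Add to it the deterministic elementary field with flux $\alpha_1(0)\psi(\one_{(0,\tau]}-\tau\one_{(0,1]})$, whose gradient has norm $O(\tau)$. Call the sum $\Phi'$.

At each time in $(0,\tau]$, we have $\eta'=(0,\boldsymbol\Sigma\varsigma\psi)+O(\sqrt\tau)$ in $L^2(\R^N\times\Omega)$. Also $\chi^1_\tau=\psi\varsigma W_\tau+O(\tau)$. After time $\tau$, therefore, $\eta'=\sqrt\tau\,\bar\eta+O(\tau)$ in $L^2$, where the law of $\bar\eta(\tau+\cdot)$ does not depend on $\tau$.

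At a frequency $q=|q|e$, the unitary Fourier transform of $\bar\eta$ is $\mathrm i|q|\mathsf M_e\mathsf x$, where
\[
d\mathsf x=-|q|^2\mathsf A_e\mathsf x\,dt+\mathrm i|q|\sum\mathsf B_e^j\mathsf x\,dW^j,\qquad\mathsf x_\tau=\widehat\psi(q)\,\varsigma W_\tau/\sqrt\tau .
\]
Dominated convergence, It\^o's formula for $\mathsf x^*\Pi_e\mathsf x$ and \eqref{lya} give
\[
\frac1\tau\int_{t>\tau}E_0(\eta')\ \longrightarrow\ \frac12\int H_{\eta\eta}[\bar\eta,\bar\eta]=\frac12\int_{\R^N}\tr(\varsigma^\top\Pi_{q/|q|}\varsigma)\,|\widehat\psi|^2dq .
\]
Dominated convergence also gives $\|\rho(\zeta')\|^2=o(\tau)$. So the defect of $\Phi'$ is at most $C\varepsilon\sqrt\tau+o(\sqrt\tau)$. Use \eqref{def} and \eqref{MP}, let $\tau\to0$, and then let $\varepsilon\to0$. We obtain
\[
\int_{\R^N}E_{\one_O}(0,\boldsymbol\Sigma\varsigma\one_O)\,d\xi+\frac12\int_{\R^N}\tr(\varsigma^\top\Pi_{q/|q|}\varsigma)\,|\widehat{\one_O}|^2dq\ge0 .
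\]

Let $O$ have unit thickness in the direction $e$, and let its other sides tend to infinity. Under the probability $|\widehat{\one_O}|^2dq/|O|$, the direction $q/|q|$ concentrates at $\pm e$. In particular, $\boldsymbol\Sigma\varsigma\one_O-\Sigma_e\varsigma\one_O$ has squared norm $o(|O|)$. Dividing by $|O|$ and using \eqref{Eb}, we get $E_1(0,\Sigma_e\varsigma)+\frac12\tr(\varsigma^\top\Pi_e\varsigma)\ge0$. This is \eqref{PH}.
\end{proof}

\subsection{Sufficient conditions for stationarity}

\begin{theorem}\label{suf}
(Converse of the maximum principle). Under (H1)--(H3), an admissible control is stationary if and only if \eqref{MP} holds almost everywhere.

Suppose moreover that $\m_V\ge r>0$ on $G_M$, and let $c_0>0$. If $\theta$ is small enough and $\delta<\delta_0(\theta)$, then
\[
J(v)\ge J(u)+\tfrac r2\,\nu(v\ne u)
\]
for every $v\in\mathcal U(\theta,\delta)$ with $\nu(v\ne u)\ge c_0\theta$.
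\end{theorem}

\begin{proof}
Necessity is Theorem \ref{nec}. Conversely, \eqref{MP} gives $\m_V\ge0$ for every $V$, so $u$ is stationary by Theorem \ref{main}(i). For the last assertion, apply Theorem \ref{main}(i) with $\varepsilon=rc_0/2$.
\end{proof}

\begin{remark}
Suppose that $a=\nabla x$, $c=\nabla y$, and that no other datum depends on the gradient. Then $R=0$ in \eqref{heat} for every cell state, so $Z=0$ and $\mathcal E=\int E_w(0)$. Condition \eqref{MP} becomes $H(\Theta,u)\le H(\Theta,v)$ for all $v\in U$. For these systems the inequality proposed in \cite{B} is therefore equivalent to stationarity.
\end{remark}

\begin{remark}\label{ex}
Neither \eqref{PH} nor deterministic cell controls suffice in Theorem \ref{suf}. Take $N=n=d=1$, a trivial backward equation, $U=\{0,1\}$, $g=h=0$ and
\[
dx=\partial_\xi^2x\,dt+v\,dW,\qquad x_0=0,\qquad l=v\,(r+\partial_\xi x),\qquad r>0 .
\]
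Remark \ref{dec} applies. For $u=0$ the adjoint processes, $\Sigma_e$ and $\Pi_e$ vanish. We have $E_0=0$ and $E_1=r+\zeta^1$. Thus \eqref{PH} holds strictly for $v=1$, and $\mathcal E=r|w|$ for every deterministic $w$.

Now let $w=1$ on $(0,1]\times(0,1)$. For $t>1$, the field $\bar\zeta=\E[\zeta^1_t\mid\mathcal F_1]$ is centred Gaussian and nonzero, and it does not depend on later values of $w$. Put $w=\one_{\{\bar\zeta<0\}}$ on $(1,2]\times(0,1)$, and $w=0$ elsewhere. Then
\[
\mathcal E\le2r-\E\int_1^2\!\!\int_0^1\max(-\bar\zeta,0)\,d\xi\,dt ,
\]
which is negative for small $r$. So $u$ is not stationary: it is improved by mixtures whose geometry reacts to the noise.
\end{remark}

\end{document}
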